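# The Limits of Matrix Completion from Jointly Sampled Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the exact recovery guarantee of Wan, Yi and Zhang (2018) can be improved. Their model reveals a few columns of an $m\times n$ matrix in full, together with random entries of the other columns, whose positions may be dependent across columns. We answer the question separately for every observation pattern with randomly relabeled rows and columns. Let $r$ be the rank, $\mu$ the incoherence, and $q$ the probability that some column misses a random set of $m/(\mu r)$ rows. We show that every algorithm fails on some matrix with probability at least $(r-1)q/(1+(r-1)q)$. We then prove that this lower bound is asymptotically attained. Once the column space is known, the algorithm of Wan et al. fails with probability at most $rq+(rq)^2\,\mathrm{polylog}(1/q)$, however many columns there are. Consequently, every pattern with enough full columns has a sharp recovery threshold, which we locate up to a factor $1+o(1)$. We also construct patterns whose threshold no union bound can reach.

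## 1 Introduction

The sample complexity of low-rank matrix completion is now well understood when entries are sampled independently (Candès and Tao, 2010; Hariri, 2026a; Yan et al., 2026). However, positions are often shared. In a survey, for example, each respondent answers one of several versions of each module. Let $M$ be an unknown $m\times n$ matrix of rank $r$ and incoherence at most $\mu$. Wan et al. (2018) propose a model that allows such dependence, in which the learner receives

$$d\text{ uniformly random columns in full, and}\tag{1a}$$

$$s\text{ uniformly random entries of each other column.}\tag{1b}$$

The joint law of the positions in (1b) is unrestricted. They prove exact recovery with probability $1-\delta$ when $d\ge7\mu r\ln(2r/\delta)$ and $s\ge7\mu r\ln(2rn/\delta)$. The term $\ln n$ comes from a union bound over columns. They note that it disappears when all columns share their positions, and they do not see it in their experiments. This raises the question of what the true requirement is for a given joint law.

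We show that the answer depends on a single number: the probability $q$ that a random set of $m/(\mu r)$ rows is unobserved in some column. For every randomly relabeled pattern with enough full columns,

1. no algorithm has worst-case failure probability much below $\min(1,rq)$, and
2. the algorithm of Wan et al. fails with probability at most $rq$ plus a second-order term.

The first statement uses a column space spanned by $r$ disjoint blocks. The second is the main difficulty. It says that blocks are asymptotically the hardest column space for *every* pattern, although a general column space has a continuum of directions that a column could miss.

Common positions need about $\mu r\ln r$ entries per column, and independent positions need about $\mu r\ln(rn)$. Our theorems give everything in between. For instance, a survey with two versions of each module has threshold $(1+o(1))\mu r\sqrt{\ln r\cdot\log_2 n}$.

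## 2 Related Work

We discuss earlier bounds for matrix completion, followed by the sources of our techniques.

**Matrix Completion.** The block obstruction is due to Candès and Tao (2010), who use it to prove an $\Omega(\mu rn\ln n)$ lower bound for independent entries of a square matrix. Hariri (2026a) and Yan et al. (2026) match this order. Coordinated sampling reduces the logarithm to $\ln r$ (Xu et al., 2015; Balcan and Zhang, 2016). The closest result is that of Hariri (2026b): the best non-adaptive random design needs $\Theta(\min\{n^2,\mu rn\ln r\})$ entries. These results concern a particular design or the best design in a class, up to constant factors. They do not determine whether a given dependent design works.

For fixed patterns, Pimentel-Alarcón et al. (2015) characterize finite completability of generic matrices, which exclude the worst incoherent ones. Liu et al. (2018) take full rank of all sampled submatrices as a hypothesis. We bound the probability of this property on the column side. To our knowledge, matching bounds for each pattern were not previously known.

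**Sampling from Matroids.** Karger (1998) studies when one random subset of a matroid is spanning. We borrow two ways of finding small cuts: intersecting them with a random basis (Karger, 2000), and random contraction (Karger and Stein, 1996). Counting bounds for matroids and codes (Quanrud, 2024; Khanna et al., 2024) grow with the number of elements or the field size, which we cannot afford. We instead use the halfspace containers of Braverman et al. (2019). A union bound over containers would lose a constant factor in the threshold, and we remove that loss with an amplification step. Gunby et al. (2023) show, in another setting, that union bounds can badly misjudge thresholds of decreasing events.

## 3 Main Results

We first fix the observation model and then state the bounds.

### 3.1 The Observation Model

Let $M=U\Sigma V^T$ be a compact SVD, and let $\mathbf u_a,\mathbf v_i\in\mathbb R^r$ be the rows of $U$ and $V$. Let $\mathcal M$ be the set of real $m\times n$ matrices of rank $r$ with

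$$\max_a\|\mathbf u_a\|_2^2\le\frac{\mu r}{m},\qquad \max_i\|\mathbf v_i\|_2^2\le\frac{\mu r}{n}.$$

We assume $2\le r\le n$ and $\mu>1$. Like Candès and Tao (2010), we take $b=m/(\mu r)$ to be a positive integer.

A *pattern* is any list $\Omega=(\mathcal O_1,\dots,\mathcal O_n)$ of subsets of $[m]$. Let $d$ be the number of them equal to $[m]$. Draw independent uniform permutations $\pi$ of $[m]$ and $\tau$ of $[n]$. The learner receives $\pi$, $\tau$, and all entries $M_{ai}$ with $\pi(a)\in\mathcal O_{\tau(i)}$. The minimax failure probability, over possibly randomized estimators, is

$$R(\Omega)=\inf_{\hat M}\sup_{M\in\mathcal M}\Pr[\hat M\ne M].$$

Every sampling law that is invariant under row and column permutations is a mixture of these experiments. Our bounds can be averaged over such a mixture, because neither the hard prior nor the algorithm depends on $\Omega$.

The algorithm of Wan et al. computes the span of the full columns, and fits each other column within that span by least squares.

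Define the family of missed sets

$$\mathcal D=\{B\subseteq[m]:B\cap\mathcal O_i=\emptyset\text{ for some }i\}.$$

It is closed under taking subsets. Let $q_l$ be the fraction of $l$-subsets of $[m]$ that belong to $\mathcal D$, and put $q=q_b$. This number involves no linear algebra and can be estimated by simulation.

### 3.2 Theoretical Guarantees

We begin with the lower bound.

**Theorem 1.** *For every pattern,*
$$R(\Omega)\ge\frac{(r-1)q}{1+(r-1)q}.$$

Our main theorem shows that no substantially better lower bound exists.

**Theorem 2.** *There is an absolute constant $C$ such that, for every pattern and every $M\in\mathcal M$, the algorithm of Wan et al. fails with probability at most*
$$rq+C(rq)^2\ln^C(e/q)+re^{-d/(\mu r)}.$$
*The middle term is read as zero when $q=0$.*

The proof shows that all sets of the pattern determine their columns simultaneously. Thus the guarantee survives if each partial column picks its set from the list after seeing $M$ and $\pi$.

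Combining the theorems gives the leading term of the failure probability, and the largest incoherence that a pattern tolerates.

**Corollary 1.** *Consider a sequence of instances with $r\to\infty$, and fix $\gamma\in(0,1)$.*

*(i) If $q>0$, $rq\ln^C(e/q)\to0$ and $e^{-d/(\mu r)}=o(q)$, then $R(\Omega)=(1+o(1))rq$.*

*(ii) Suppose all $\mathcal O_i$ are nonempty, $b\to\infty$ and $d\ge(1+\gamma)\mu r\ln r$. Let $b_*=\min\{l:q_l\le1/r\}$ and $\mu_*=m/(rb_*)$. Then $R(\Omega)\to0$ if $\mu\le(1-\gamma)\mu_*$, and $R(\Omega)\to1$ if $\mu\ge(1+\gamma)\mu_*$.*

Next, we construct explicit examples. Take $Gv$ disjoint sets of $w$ rows, viewed as $v$ versions of each of $G$ modules. In the *modular pattern*, the partial columns run through all $v^G$ ways of choosing one version of each module, with repeats allowed. Each has $s=Gw$ entries.

**Corollary 2.** *Fix $v\ge1$ and $\gamma\in(0,1)$. Suppose $r$, $G/\ln r$ and $b/\ln r$ tend to infinity, and $d\ge(1+\gamma)\mu r\ln r$. Put*
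$$s_*=\mu r\,G^{1-1/v}(\ln r)^{1/v}.$$
*For the modular pattern, $R(\Omega)\to0$ if $s\ge(1+\gamma)s_*$, and $R(\Omega)\to1$ if $s\le(1-\gamma)s_*$.*

The case $v=1$ is that of common positions. For $v=2$ and $n=d+2^G$, the threshold is $\mu r\sqrt{\ln r\cdot\log_2(n-d)}$, although all partial columns have different positions.

For $v\ge2$, a union bound cannot give this result, even if it exploits overlaps. Suppose each $\mathcal O_i$ contains a member of a family $\mathcal Y$, and we charge each $Y\in\mathcal Y$ the single-set failure bound $re^{-|Y|/(\mu r)}$. A uniformly random choice of versions contains $Y$ with probability at most $v^{-|Y|/w}$. Hence $\sum_Yv^{-|Y|/w}\ge1$. The total charge is therefore at least $r$ whenever $s\le\mu rG\ln v$, which exceeds $s_*$ by an unbounded factor.

For comparison, the classical coupon collector argument settles independent positions.

**Proposition 1.** *Suppose each partial column independently samples $s$ rows with replacement, and let $\lambda=r(n-d)(1-1/(\mu r))^s$. The minimax failure probability lies between $\lambda/(1+\lambda)$ and $\lambda+re^{-d/(\mu r)}$.*

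So the constant $7$ of Wan et al. can be replaced by $1$, while their $\ln n$ cannot be removed from a guarantee covering all joint laws.

## 4 Analysis

This section derives the results from six lemmas, which are proved in Appendix A.

### 4.1 Proof of Theorem 1

Fix disjoint sets $B_1,\dots,B_r\subseteq[m]$ of size $b$, and let $U$ have columns $\mathbf 1_{B_\alpha}/\sqrt b$. Its squared row norms are at most $1/b=\mu r/m$.

Let $W_0\in\mathbb R^{r\times n}$ have orthonormal rows and columns of squared norm $r/n$. Such a matrix exists by the Schur–Horn theorem. Since $\mu>1$, continuity gives $\eta>0$ such that $M=U(W_0+Z)\in\mathcal M$ whenever all entries of $Z$ lie in $[-\eta,\eta]$. Draw these entries independently and uniformly from $h$ values in that interval.

If $\pi(B_\alpha)\in\mathcal D$, some column $i$ has no observed entry in $B_\alpha$. The observations then do not depend on $Z_{\alpha i}$, so any estimator succeeds with conditional probability at most $1/h$. Letting $h\to\infty$, we obtain

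$$R(\Omega)\ge\Pr[X>0],\qquad X=|\{\alpha:\pi(B_\alpha)\in\mathcal D\}|.\tag{2}$$

**Lemma 1.** *A uniformly random pair of disjoint $b$-sets lies in $\mathcal D\times\mathcal D$ with probability at most $q^2+q/(r-1)^2$.*

We may assume $q>0$. We have $\mathrm EX=rq$ and, by Lemma 1,

$$\mathrm EX^2\le rq+r(r-1)q^2+\frac{rq}{r-1}\le r^2q\Big(\frac1{r-1}+q\Big).$$

The theorem follows from $\Pr[X>0]\ge(\mathrm EX)^2/\mathrm EX^2$. ∎

### 4.2 Proof of Theorem 2

The algorithm is exact if the full columns have rank $r$ and, for every $i$, the vectors $\{\mathbf u_a:\pi(a)\in\mathcal O_i\}$ span $\mathbb R^r$. A standard argument handles the first condition.

**Lemma 2.** *The full columns have rank less than $r$ with probability at most $r(1-1/(\mu r))^d$.*

For a nonzero $\mathbf x\in\mathbb R^r$, define its support and weight by

$$S(\mathbf x)=\{a:\langle\mathbf u_a,\mathbf x\rangle\ne0\},\qquad k(\mathbf x)=\sum_{a\in S(\mathbf x)}\|\mathbf u_a\|_2^2 .$$

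Since $U^TU=I$ and $\|\mathbf u_a\|_2^2\le1/b$, we have

$$1\le k(\mathbf x)\le r,\qquad |S(\mathbf x)|\ge b\,k(\mathbf x).\tag{3}$$

Call $\mathbf x$ *lost* if $\pi(S(\mathbf x))\in\mathcal D$. The second condition fails exactly when some nonzero vector is lost. It remains to prove

$$\Pr[\text{some vector is lost}]\le rq+C(rq)^2\ln^C(e/q).\tag{4}$$

If $q=0$, no vector is lost, by (3). If $q>e^{-4}$, then (4) is trivial for $C\ge e^8$. Otherwise, set

$$\theta=\frac1{\ln(1/q)}\le\frac14,\qquad \epsilon=\frac16\Big(\frac\theta2\Big)^c,$$

where $c\ge1$ is the absolute integer constant fixed after Lemma 9. Note that $q^{-\theta}=e$.

The following inequality of Bollobás and Thomason (1987) shows that a fixed vector is lost with probability at most $q^{k(\mathbf x)}$.

**Lemma 3.** *If $1\le l\le l'\le m$, then $q_{l'}\le q_l^{\,l'/l}$.*

Vectors of small weight produce the leading term.

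**Lemma 4.** *The probability that some vector with $k(\mathbf x)\le2-\theta$ is lost is at most $rq$.*

We divide the other vectors into the classes

$$\mathcal X_j=\{\mathbf x:j-\theta<k(\mathbf x)\le j+1-\theta\},\qquad j=2,\dots,r.$$

The number of supports in a class is not bounded in terms of $r$, so we group the vectors into subspaces. For a subspace $K$, let $S(K)=\{a:\mathbf u_a\not\perp K\}$. We say that a nonzero vector $\mathbf x$ *fills* $K$ if

$$\mathbf x\in K\quad\text{and}\quad|S(K)\setminus S(\mathbf x)|\le\epsilon|S(K)|.$$

**Lemma 5.** *For $2\le j\le r$, there is a random list $K_0,\dots,K_{j-1}$ of nonzero subspaces of dimension at most $j$ with the following property. Each fixed $\mathbf x\in\mathcal X_j$ fills one of them with probability at least*
$$\rho_j=\frac{\theta\,\epsilon^{j-1}}{(j+1)\binom rj}.$$

**Lemma 6.** *Let $K$ be a fixed subspace of dimension at most $j$, and suppose $N=|S(K)|$ satisfies $(1-\theta)N\ge b$. Then*
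$$\Pr[\text{some vector that fills }K\text{ is lost}]\le3(j/\epsilon)^j\,q^{(1-\theta)N/b}.$$

It is essential that the exponent of $j/\epsilon$ is exactly $j$, because the factor $j^j$ must cancel against $\binom rj\le(er/j)^j$.

Let $P_j$ be the probability that some vector of $\mathcal X_j$ is lost. Draw the list of Lemma 5 independently of $\pi$. Let $\mathcal E$ be the event that a lost vector of $\mathcal X_j$ fills a member of the list. Conditioning on $\pi$ and fixing one lost vector gives

$$\Pr[\mathcal E]\ge\rho_jP_j.$$

Now condition on the list instead. By (3), any member that contains a vector of $\mathcal X_j$ has $N\ge b(j-\theta)$. Moreover,

$$(1-\theta)(j-\theta)\ge\max\{1,\ j-(j+1)\theta\}.$$

Applying Lemma 6 to these members gives

$$\Pr[\mathcal E]\le3j\,(j/\epsilon)^je^{j+1}q^j.$$

We compare the two bounds and use $\epsilon/\theta\le1/12$ and $j(j+1)\le3^j$. This yields

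$$P_j\le3e\,\frac\epsilon\theta\,j(j+1)\Big(\frac{e^2rq}{\epsilon^2}\Big)^j\le z^j,$$

where

$$z=\frac{3e^2rq}{\epsilon^2}=108e^2\big(2\ln(1/q)\big)^{2c}\,rq.$$

Thus some vector of weight above $2-\theta$ is lost with probability at most $\min\{1,\sum_{j\ge2}z^j\}\le4z^2$. Adding the bound of Lemma 4 proves (4), and Lemma 2 completes the proof. ∎

### 4.3 Proofs of the Corollaries and Proposition 1

By Theorem 1, $R(\Omega)\to1$ whenever $rq\to\infty$. Conversely, suppose $r\to\infty$, $d\ge(1+\gamma)\mu r\ln r$ and $q\le r^{-1-\kappa}$ for a fixed $\kappa>0$. Then $rq\le q^{\kappa/(1+\kappa)}$, so Theorem 2 gives $R(\Omega)\to0$.

**Corollary 1.** Part (i) is immediate from the two theorems. For (ii), if $\mu\le(1-\gamma)\mu_*$, then $b\ge(1+\gamma)b_*$, and Lemma 3 gives $q\le r^{-1-\gamma}$. If $\mu\ge(1+\gamma)\mu_*$, then eventually $b_*-1\ge(1+\gamma/2)b$. Lemma 3 gives $1/r<q_{b_*-1}\le q^{1+\gamma/2}$, so $rq\to\infty$. ∎

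**Corollary 2.** A set is in $\mathcal D$ exactly when it misses some version of every module. A set containing each row independently with probability $y$ is therefore in $\mathcal D$ with probability

$$F(y)=\Big(1-\big(1-(1-y)^w\big)^v\Big)^G.$$

Let $p=b/m=1/(\mu r)$. The sequence $q_l$ is nonincreasing, and $b$ is a median of $\mathrm{Bin}(m,p)$. These facts and the Chernoff bound give

$$F((1+\gamma)p)-e^{-\gamma^2b/4}\le q\le2F(p).$$

Put $t=(\ln r/G)^{1/v}$, so that $t\to0$ and $s/s_*=pw/t$. If $s\ge(1+\gamma)s_*$, then

$$q\le2\exp\big(-G(1-e^{-(1+\gamma)t})^v\big)=r^{-(1+\gamma)^v+o(1)}.$$

If $s\le(1-\gamma)s_*$, then

$$q\ge\big(1-(1-\gamma^2)^vt^v\big)^G-e^{-\gamma^2b/4}=r^{-(1-\gamma^2)^v+o(1)}.$$

Both conclusions follow. ∎

**Proposition 1.** Again let $p=1/(\mu r)$. In Section 4.1, count the pairs of a block and a partial column that misses it. The mean is $\lambda$. Different columns are independent. Within one column, two blocks are both missed with probability $(1-2p)^s\le(1-p)^{2s}$. Hence the second moment is at most $\lambda+\lambda^2$, and the argument for (2) gives the lower bound. For the upper bound, apply the proof of Lemma 2 to the sampled rows of each column and add the probabilities. ∎

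## 5 Conclusion

In this paper, we show that the probability of missing one random block governs exact recovery for every randomly relabeled pattern with enough full columns. The algorithm of Wan et al. is asymptotically minimax optimal on each such pattern, while their sample bound can be loose by an unbounded factor. Three questions remain open. We do not know whether the second-order term of Theorem 2 can be removed. We control the rank of the least squares problems but not their conditioning, which matters under noise. Finally, our bounds need not match when there are fewer than $\mu r\ln r$ full columns.

## Appendix A. Supplementary Analysis

We list three known results and then prove the lemmas of Section 4.

### A.1 Supporting Theorems

**Lemma 7** (Kneser spectrum; Lovász, 1979a). *Let $m>2b$. The random walk that moves from a $b$-subset of $[m]$ to a uniformly random disjoint $b$-subset has eigenvalues*
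$$(-1)^i\prod_{t=0}^{i-1}\frac{b-t}{m-b-t},\qquad i=0,\dots,b.$$
*The eigenspace for $i=0$ consists of the constant functions.*

**Lemma 8** (Kruskal–Katona theorem, in the form of Lovász, 1979b, Problem 13.31). *Suppose a family of $l'$-sets has $\binom y{l'}$ members, where $y\ge l'$ is real. For $l\le l'$, at least $\binom yl$ sets of size $l$ are contained in some member.*

**Lemma 9** (Theorem 2.6 of Braverman et al., 2019). *There is an absolute constant $c_0>0$ with the following property. For every finite $P\subset\mathbb R^j$ and $\epsilon\in(0,1/2]$, there is a family of at most $(j/\epsilon)^{c_0j}$ subsets of $P$, called containers. For every halfspace $H$, some container includes $P\cap H$ and has at most $\epsilon|P|$ other points.*

We set $c=\lceil2c_0\rceil$.

### A.2 Proof of Lemma 1

Each factor in Lemma 7 is at most $b/(m-b)\le1/(r-1)$. So every eigenvalue with $i\ge1$ is either negative or at most $(r-1)^{-2}$. The required probability is the quadratic form of the walk at the indicator of $\mathcal D$, under the uniform measure on $b$-sets. The constant component contributes $q^2$. The orthogonal component has squared norm $q(1-q)$, so it contributes at most $q/(r-1)^2$. ∎

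### A.3 Proof of Lemma 2

Draw the full columns one at a time. Let $K$ be the orthogonal complement of the vectors $\mathbf v_i$ drawn so far, and $P_K$ the projection onto it. Since $\dim K=\sum_i\|P_K\mathbf v_i\|_2^2$, at least $n\dim K/(\mu r)$ indices satisfy $\mathbf v_i\not\perp K$. None of them has been drawn. With or without replacement, the next draw therefore lowers $\dim K$ by one with probability at least $\dim K/(\mu r)$. After $d$ draws, $\mathrm E\dim K\le r(1-1/(\mu r))^d$. Markov's inequality finishes the proof. ∎

### A.4 Proof of Lemma 3

Assume $q_{l'}>0$, and write the number of $l'$-sets in $\mathcal D$ as $\binom y{l'}$ with $l'\le y\le m$. The ratios $\beta_t=(y-t)/(m-t)$ are positive and nonincreasing for $0\le t<l'$. By Lemma 8, $q_l\ge\prod_{t<l}\beta_t$. Hence

$$q_{l'}=\prod_{t<l'}\beta_t\le\Big(\prod_{t<l}\beta_t\Big)^{l'/l}\le q_l^{\,l'/l}.\qquad∎$$

### A.5 Proof of Lemma 4

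Draw an $r$-subset $T\subseteq[m]$ with probability $\det(U_T)^2$, where $U_T$ consists of the rows indexed by $T$. By the Cauchy–Binet formula, these probabilities sum to one, and

$$\Pr[a\notin T]=\det(I-\mathbf u_a\mathbf u_a^T)=1-\|\mathbf u_a\|_2^2.$$

The rows in $T$ form a basis. Therefore, for every nonzero $\mathbf x$,

$$|T\cap S(\mathbf x)|\ge1,\qquad\mathrm E|T\cap S(\mathbf x)|=k(\mathbf x).\tag{5}$$

It follows that $\Pr[|T\cap S(\mathbf x)|=1]\ge2-k(\mathbf x)$. For each $T$, exactly $r$ lines satisfy $|T\cap S(\mathbf x)|=1$, namely those spanned by the dual basis vectors. Summing over one representative of each line of weight at most $2-\theta$, we obtain

$$\sum_{\mathbf x}(2-k(\mathbf x))\le r.\tag{6}$$

In particular, there are finitely many such lines.

Next, $q^{k-1}\le2-k$ for $1\le k\le2-\theta$. By convexity, it suffices to check the endpoints. Equality holds at $k=1$. At $k=2-\theta$, the claim is $eq\ln(1/q)\le1$, which holds for all $q\in(0,1)$.

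By (3) and Lemma 3, each line in (6) is lost with probability at most $q^{k(\mathbf x)}\le(2-k(\mathbf x))q$. The sum is at most $rq$. ∎

### A.6 Proof of Lemma 5

Draw $T$ as in Section A.5, and then a uniform $j$-subset $J$ of $T$. Let

$$K_0=\{\mathbf y:\langle\mathbf u_a,\mathbf y\rangle=0\text{ for all }a\in T\setminus J\},$$

which has dimension $j$. For $t=1,\dots,j-1$, draw $a_t$ uniformly from $S(K_{t-1})$ and set $K_t=K_{t-1}\cap\mathbf u_{a_t}^\perp$. Then $\dim K_t=j-t$.

Fix $\mathbf x\in\mathcal X_j$. By (5) and Markov's inequality, $|T\cap S(\mathbf x)|\le j$ with probability at least $\theta/(j+1)$. Given such a $T$, the set $J$ contains $T\cap S(\mathbf x)$ with probability at least $1/\binom rj$. In that case $\mathbf x\in K_0$.

Suppose $\mathbf x$ lies in $K_{t-1}$ but does not fill it. Then $a_t\notin S(\mathbf x)$ with conditional probability greater than $\epsilon$, in which case $\mathbf x\in K_t$. If $\mathbf x$ lies in the line $K_{j-1}$, it fills that line. By backward induction, given $\mathbf x\in K_0$, it fills a member of the list with probability at least $\epsilon^{j-1}$. Multiplying the three bounds gives $\rho_j$. ∎

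### A.7 Proof of Lemma 6

Write $A=S(K)$.

**Step 1: containers.** The vectors $P_K\mathbf u_a$, $a\in A$, are nonzero. Rescale them by positive factors so that they are distinct, and regard them as $N$ points of $\mathbb R^j$. For nonzero $\mathbf x\in K$, the set $A\setminus S(\mathbf x)$ consists of the points lying in both closed halfspaces bounded by $\mathbf x^\perp$.

Apply Lemma 9 and intersect the containers of these two halfspaces. The intersection includes $A\setminus S(\mathbf x)$ and has at most $2\epsilon N$ other points. If $\mathbf x$ fills $K$, its size is at most $3\epsilon N$.

Let $\mathcal Z$ be the family of all intersections of two containers that have size at most $3\epsilon N$. It does not depend on $\pi$, and $|\mathcal Z|\le(j/\epsilon)^{cj}$. Since $\mathcal D$ is closed under subsets, a lost vector that fills $K$ implies

$$\pi(A\setminus Z)\in\mathcal D\quad\text{for some }Z\in\mathcal Z.\tag{7}$$

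**Step 2: amplification.** Condition on the set $B=\pi(A)$, so that $\pi$ is a uniform bijection from $A$ to $B$. Let $f(l)$ be the probability that deleting a uniform $l$-subset from $B$ leaves a member of $\mathcal D$. This function is nondecreasing. With $g=\lfloor\theta N\rfloor$, we claim that

$$f(l)\le3f(g)^c\qquad\text{for all integers }0\le l\le3\epsilon N.\tag{8}$$

For $l=0$, either $f(0)=0$ or $f(0)=f(g)=1$, so (8) holds.

Let $l\ge1$. Then $(\theta/2)^cN=6\epsilon N\ge2l\ge2$. In particular $\theta N\ge1$, and so $g\ge\theta N/2$. Take independent uniform $g$-subsets $Y_1,\dots,Y_c$ of $B$, and let $I$ be their intersection. Its expected size is

$$\nu=N(g/N)^c\ge2l\ge2.$$

Two distinct points both lie in $I$ with probability at most $(g/N)^{2c}$, so $\mathrm{Var}|I|\le\nu$. Cantelli's inequality gives

$$\Pr[|I|\ge l]\ge\Pr[|I|\ge\nu/2]\ge\frac{\nu}{4+\nu}\ge\frac13.$$

Given its size, $I$ is a uniform subset of $B$. Thus $\Pr[B\setminus I\in\mathcal D]\ge f(l)/3$. On the other hand, $B\setminus I\in\mathcal D$ forces $B\setminus Y_t\in\mathcal D$ for all $t$, which has probability $f(g)^c$. This proves (8).

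**Step 3: averaging.** By (8), the probability of (7) given $B$ is at most

$$\min\{1,\ 3|\mathcal Z|f(g)^c\}\le\big(3|\mathcal Z|f(g)^c\big)^{1/c}\le3(j/\epsilon)^jf(g).$$

Finally, $B$ is a uniform $N$-subset of $[m]$, so $\mathrm Ef(g)=q_{N-g}$. Since $N-g\ge(1-\theta)N\ge b$, Lemma 3 gives $q_{N-g}\le q^{(1-\theta)N/b}$, as required. ∎
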